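\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Res}{\mathcal{R}_h}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Exact inverse modified differential equations and sharp error orders for discovery of dynamics using multistep and Runge--Kutta methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

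\begin{document}
\maketitle

\begin{abstract}
A neural network trained through a numerical integrator is known to approximate the inverse modified differential equation (IMDE), a formal series in the step size, provided that the network obeys analytic bounds. We determine what remains true without this hypothesis, for every Runge--Kutta and linear multistep method. The weights and stages of a method define an element of the convolution algebra $\ell^1$ of the Butcher group. We prove that the method is stable for discovery if and only if this element is invertible. For a stable method the IMDE exists as an actual vector field with zero loss, and the loss controls the distance of a Lipschitz network from it. For an arbitrary method of order $p$, the truncations of the Butcher group define an index $\nu$, and networks with $r$ bounded derivatives recover the target to order $\min\{p,r\nu\}$, up to the loss. This estimate is sharp. For Lipschitz networks, such as ReLU networks, the guaranteed order is $2$ for the classical fourth-order Runge--Kutta method, $3$ for the fifth-order Dormand--Prince method, and $1$ for any method run with several equal substeps. England's four-stage method keeps order $4$.
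\end{abstract}

\noindent\textbf{Keywords.} Learning dynamics, neural ODEs, Runge--Kutta methods, linear multistep methods, Butcher group, stability, order reduction

\section{Introduction}

A common way to identify a differential equation from sampled trajectories is to represent its right-hand side by a neural network and to ask that a numerical integrator reproduce the samples. Runge--Kutta (RK) methods have been used for this purpose since the 1990s \cite{GRK} and underlie neural ODEs \cite{Chen}. Linear multistep methods (LMMs) were proposed in \cite{Raissi}. In either case the user sees only the loss, and needs to know what a small loss says about the learned equation. This paper describes how the answer depends on the integrator.

Let $\phi_{t,f}$ be the flow of the unknown system $\dot y=f(y)$ in $\R^D$, and let $h$ be the data step. The residual of a candidate field $g$ is
\begin{equation}\label{eq:res0}
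\frac1h\sum_{m=0}^M\alpha_m\phi_{mh,f}-\sum_{m=0}^M\beta_m\,g\circ\phi_{mh,f}
\qquad\text{or}\qquad
\frac1h\big(\phi_{h,f}-\Phi_{h,g}\big),
\end{equation}
for an LMM or for an RK step $\Phi_{h,g}$, respectively. Training makes the mean square of the residual small over a class of networks $g=f_\theta$.

For LMMs, Keller and Du \cite{KD} introduced a notion of stability for discovery and related it to the roots of $\sum\beta_m\zeta^m$. Du, Gu, Yang and Zhou \cite{DGYZ} derived grid error bounds for networks trained with auxiliary conditions. Liu and Gu \cite{LG} recently treated Adams methods along one trajectory without auxiliary conditions, assuming for Adams--Moulton methods only that no root lies on the unit circle. An estimate on a whole region of phase space is due to Zhu, Wu and Tang \cite{ZWT}, whose paper is our starting point. They showed that the network approximates a truncation of the inverse modified differential equation (IMDE), and deduced an error of order $h^p$ plus the root of the loss. Similar results for RK methods are in \cite{ZJZT,ZBZTK}, and the same formal series occurs in the modifying integrators of \cite{CHV}. Integrator artifacts for linear systems are studied in \cite{LT}.

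These results leave three questions open. First, the IMDE estimates assume analytic bounds on the trained network, uniformly in $h$. In \cite{ZWT} such bounds are proved only under a specially designed regularization, and ReLU networks do not satisfy them. Is the assumption needed? Second, the IMDE is a formal series. Is there an actual vector field with zero loss? Third, what replaces the root condition for RK methods? To our knowledge, no stability criterion for discovery is known for them.

All three answers come from one object. If $g$ is perturbed by $\delta$, the residual changes to leading order by $-\sum_ib_i\,\delta\circ Y_i$, where the $b_i$ are the weights and the $Y_i$ are the stage maps. For an LMM the stage maps are powers of a single map, which explains the root condition. For an RK method one is tempted to replace $Y_i$ by the flow at the corresponding node and to impose a root condition on the quadrature rule. This gives the wrong answer, because a rough perturbation resolves the small differences between the stages. The classical fourth-order method passes that test and is nevertheless unstable. One has to keep the whole, generally noncommutative, group $G$ generated by the stages. We prove the following.
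\begin{enumerate}
\item A method is stable for discovery if and only if its \emph{symbol} $\sum_ib_iY_i$ is invertible in $\ell^1(G)$ (Theorem~\ref{thm:equiv}).
\item For a stable method, the IMDE exists exactly, and the estimates of \cite{ZWT,ZJZT} have counterparts for Lipschitz targets and Lipschitz networks (Theorem~\ref{thm:exact}).
\item Every method has an index $\nu\in\{1,2,\dots,\infty\}$ such that networks with $r$ bounded derivatives are accurate to order $\min\{p,r\nu\}$, up to the loss. The estimate cannot be improved (Theorems~\ref{thm:order} and~\ref{thm:sharp}).
\item For RK methods with independent stages, stability means that one weight exceeds all the others together. With nodes in $[0,1]$ this limits the order to five (Theorem~\ref{thm:criteria}). We also compute $\nu$ for a list of standard methods (Theorem~\ref{thm:table}).
\end{enumerate}
The proofs use Butcher's group \cite{Butcher72,HW} and his test system for the order conditions \cite{ButcherBook}. The duality argument of Lemma~\ref{lem:algebra} is known from the theory of algebraic group actions \cite{DS}. Relating sums of composition operators to a group algebra is also a classical idea for linear functional equations \cite{AL}. Here the equation is nonlinear, the group action depends on the unknown, and the order of accuracy is decided by relations that hold only approximately.

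Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:group} constructs the symbol. Section~\ref{sec:error} states and proves the main results. Section~\ref{sec:methods} applies them to classical methods, and Section~\ref{sec:summary} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{enumerate}
\item We write $|\cdot|$ for the Euclidean norm, $\norm{g}_\infty$ for the supremum and $[g]$ for the Lipschitz constant of $g$ on $\R^D$. The $W^{r,\infty}(\R^D)$ norm is $\norm{g}_{r,\infty}$. The space $C_b^\infty$ consists of the functions with bounded derivatives of all orders, including order zero.
\item The error is measured on a nonempty bounded open set $\K$. The loss is measured on $\B=\{x:\operatorname{dist}(x,\K)\le R\}$, where $R>0$ is fixed.
\item Vector fields are bounded and Lipschitz on $\R^D$. Fields given by formulas, and networks, are understood to be multiplied by a smooth cutoff equal to $1$ near $\B$. For small $h$ this does not change the residual on $\B$.
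\item For a group $\Gamma$, $\ell^1(\Gamma)$ is the Banach algebra of real sums $\mathsf a=\sum_\gamma\mathsf a(\gamma)\gamma$ with $\norm{\mathsf a}=\sum|\mathsf a(\gamma)|<\infty$.
\end{enumerate}
We use four standard facts about $\ell^1(\Gamma)$. Group homomorphisms preserve invertibility. An element supported in a subgroup is invertible in $\ell^1(\Gamma)$ if and only if it is invertible in the algebra of the subgroup, as one sees by restricting the inverse. If $\mathsf a$ is invertible and $\varphi:\Gamma\to\R$ is a homomorphism, then $\sum\mathsf a(\gamma)e^{\ii\varphi(\gamma)}\ne0$. Finally, a polynomial is invertible in $\ell^1(\Z)$ if and only if it has no root on the unit circle.

\subsection{Linear multistep and Runge--Kutta methods}
A \emph{method} is a consistent LMM or RK method, and $p\ge1$ is its order. An LMM is normalized by $\sum\alpha_m=0$ and $\sum m\alpha_m=\sum\beta_m=1$. An RK method, explicit or implicit, applied to a field $v$ is
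\begin{equation}\label{eq:rk}
Y_i^v(x)=x+h\sum_{j=1}^sa_{ij}\,v(Y_j^v(x)),\qquad
\Phi_{h,v}(x)=x+h\sum_{i=1}^sb_i\,v(Y_i^v(x)),
\end{equation}
with $\sum b_i=1$ and nodes $c_i=\sum_ja_{ij}$. Several substeps within one data step form a single RK method with more stages.

To treat both classes together, for an LMM we put $b_i=\beta_i$ and $Y_i^v=\phi_{ih,v}$, $0\le i\le M$. Both residuals in \eqref{eq:res0} then read
\begin{equation}\label{eq:res}
\Res(g)=d_h-\sum_ib_i\,g\circ Y_i^{\bar g},\qquad
\bar g=\begin{cases}f&\text{for an LMM,}\\ g&\text{for an RK method.}\end{cases}
\end{equation}
Here $d_h$ is $h^{-1}\sum\alpha_m(\phi_{mh,f}-\id)$ or $h^{-1}(\phi_{h,f}-\id)$. For $h[f]\le1$, Gronwall's inequality gives $\norm{d_h}_\infty\le C\norm f_\infty$ and $[d_h]\le C[f]$.

\subsection{B-series}
We recall some facts from \cite[Chapter III]{HLW}. A rooted tree $\tau$ has $|\tau|$ vertices and symmetry coefficient $\sigma(\tau)$. The elementary differentials of $v$ are $F_v(\bullet)=v$ and
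$F_v([\tau_1,\dots,\tau_m])=v^{(m)}(F_v(\tau_1),\dots,F_v(\tau_m))$.
A real function $\gamma$ on trees defines the formal series
\[
B_h(\gamma,x)=x+\sum_\tau\frac{h^{|\tau|}}{\sigma(\tau)}\,\gamma(\tau)F_v(\tau)(x).
\]
The Taylor series in $h$ of flows and of RK stages have this form, with $\gamma$ independent of $v$ and $D$. The functions $\gamma$ form the \emph{Butcher group}, whose product satisfies
\begin{equation}\label{eq:comp}
B_h(\gamma',B_h(\gamma,x))=B_h(\gamma\gamma',x).
\end{equation}
The value $(\gamma\gamma')(\tau)$ is $\gamma(\tau)+\gamma'(\tau)$ plus a polynomial in the values on smaller trees. Restriction to trees with $|\tau|\le k$ therefore gives a quotient group $N_k$. It is a Euclidean space with a polynomial group law and unit element at the origin, and $N_0$ is trivial. Rescaling the step gives the automorphisms $(\Delta_h\gamma)(\tau)=h^{|\tau|}\gamma(\tau)$, $h>0$.

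\subsection{Discovery of dynamics and the formal IMDE}
For $1\le q\le\infty$ let
\[
\Loss_q(g)=\norm{\Res(g)}_{L^q(\B)}.
\]
The learning loss of \cite{ZWT} is $\Loss_2(f_\theta)^2$. For $f\in C_b^\infty$ there are unique fields $f_0=f,f_1,f_2,\dots$, independent of $h$, such that the truncated IMDE $f_h^K=\sum_{j\le K}h^jf_j$ satisfies
\begin{equation}\label{eq:formal}
\norm{\Res(f_h^K)}_\infty=O(h^{K+1})\quad\text{for every }K\ge0.
\end{equation}
Moreover $f_j=0$ for $0<j<p$. See \cite{ZWT} for LMMs and \cite{CHV,ZJZT} for RK methods. The $f_j$ are polynomials in $f$ and its derivatives, so they belong to $C_b^\infty$ and the remainder is uniform.

The next definition is a phase space version of that of Keller and Du \cite{KD}, without auxiliary conditions.

\begin{definition}
A method is \emph{stable for discovery}, or simply \emph{stable}, if there are $\eta,C>0$ such that
\begin{equation}\label{eq:stable}
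\norm{\tilde g-g}_\infty\le C\,\norm{\Res(\tilde g)-\Res(g)}_\infty
\end{equation}
for every dimension $D$, every $h>0$ and all fields $f,g,\tilde g$ with $h[f],h[g],h[\tilde g]\le\eta$.
\end{definition}

\section{The stage group and the symbol of a method}\label{sec:group}

Let $\F$ be the free group with one letter $\sy_i$ for each stage. For a word $w\in\F$, let $w^v$ be the corresponding composition of the maps $Y_i^v$ and their inverses, with the leftmost letter applied first. Put
\[
\pi_v(w)u=u\circ w^v .
\]
Then $\pi_v(ww')=\pi_v(w)\pi_v(w')$. We extend $\pi_v$ linearly to finite combinations of words. The first lemma shows that these maps are well defined.

\begin{lemma}\label{lem:maps}
There is $\eta_0\in(0,1]$, depending only on the method, such that the $Y_i^v$ are well-defined bijections of $\R^D$ when $h[v]\le\eta_0$. For each word $w$ there is $C_w$, independent of $D$, such that for $h[v],h[\tilde v]\le\eta_0$,
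\[
\norm{w^v-\id}_\infty\le C_wh\norm v_\infty,\qquad
[w^v-\id]\le C_wh[v],\qquad
\norm{w^v-w^{\tilde v}}_\infty\le C_wh\norm{v-\tilde v}_\infty .
\]
If $v$ ranges over a bounded subset of $C_b^\infty$, each derivative of $w^v(x)-x$ in $(h,x)$ is uniformly bounded for small $h$.
\end{lemma}

\begin{proof}
For flows these are standard consequences of Gronwall's inequality. For an RK method let $a=\max_i\sum_j|a_{ij}|$ and require $a\eta_0\le1/4$. Then \eqref{eq:rk} is a contraction in the maximum norm over the stages. It gives
\[
\norm{Y_i^v-\id}_\infty\le ah\norm v_\infty,\qquad
[Y_i^v-\id]\le\tfrac43ah[v]\le\tfrac13,\qquad
\norm{Y_i^v-Y_i^{\tilde v}}_\infty\le\tfrac43ah\norm{v-\tilde v}_\infty .
\]
Thus $Y_i^v$ has an inverse with Lipschitz constant at most $3/2$, and the three bounds pass to inverses and compositions. The last assertion follows by implicit differentiation.
\end{proof}

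From now on all fields satisfy $h[v]\le\eta_0$. Sending $\sy_i$ to the B-series of $Y_i^v$ defines a homomorphism from $\F$ to the Butcher group. By \eqref{eq:comp}, the image of $w$ is the Taylor series of $w^v$ for every smooth $v$. We use the same letters for the images of the $\sy_i$.

\begin{definition}
The \emph{stage group} $G$ is the image of $\F$ in the Butcher group, and $G_k$ is its image in $N_k$. The \emph{symbol} of the method is $\bb=\sum_ib_i\sy_i$. The \emph{index} is
\[
\nu=\min\{k\ge1:\ \bb\text{ is not invertible in }\ell^1(G_k)\},
\]
with $\nu=\infty$ if there is no such $k$.
\end{definition}

In $\ell^1(G_0)$ we have $\bb=1$, so $\bb$ is invertible in $\ell^1(G_k)$ exactly for $0\le k<\nu$. Invertibility in $\ell^1(G)$ implies $\nu=\infty$. The groups are defined by formal series, but their relations hold for the actual maps, even when the field is not differentiable.

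\begin{lemma}\label{lem:relations}
Let $w,w'$ be words.
\begin{enumerate}
\item[(a)] If they have the same image in $G_k$, then $\norm{w^v-w'^v}_\infty=O(h^{k+1})$, uniformly for $v$ in bounded subsets of $C_b^\infty$.
\item[(b)] If they have the same image in $G$, then $w^v=w'^v$ for every Lipschitz field $v$ with $h[v]\le\eta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Taylor's formula together with Lemma~\ref{lem:maps}. For (b), first let $v$ be real analytic. The stage maps and their inverses are then real analytic in $(h,x)$ for $|h|[v]\le\eta_0$, by the analytic implicit function theorem or the analyticity of flows. For fixed $x$, the functions $w^v(x)$ and $w'^v(x)$ of $h$ have the same Taylor series at $0$, so they agree on this whole interval. For general $v$, convolution with Gaussians gives real analytic fields that converge uniformly to $v$ and have Lipschitz constants at most $[v]$. The third bound of Lemma~\ref{lem:maps} allows us to pass to the limit.
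\end{proof}

The index can often be bounded by a scalar calculation. Let $\tau_j$ be the unbranched tree with $j$ vertices. For the scalar field $v(x)=x$ we have $B_h(\gamma,x)=(1+\sum_j\gamma(\tau_j)h^j)x$. Hence the formula
\[
\log\Big(1+\sum_{j=1}^k\gamma(\tau_j)z^j\Big)=\sum_{j=1}^k\Lambda_j(\gamma)z^j+O(z^{k+1})
\]
defines a homomorphism $\Lambda:N_k\to\R^k$. For an RK method, $\Lambda(\sy_i)$ lists the first $k$ Taylor coefficients of $\log P_i$, where the rational functions $P_i$ solve $P_i(z)=1+z\sum_ja_{ij}P_j(z)$. Set
\[
\Sigma_k(\xi)=\sum_ib_i\,e^{\ii\,\xi\cdot\Lambda(\sy_i)},\qquad\xi\in\R^k .
\]
Then
\begin{equation}\label{eq:test}
\Sigma_k\text{ has a zero in }\R^k\quad\Longrightarrow\quad\nu\le k .
\end{equation}

\section{Error analysis}\label{sec:error}

We state the results in Section~\ref{sec:main}, illustrate their hypotheses in Section~\ref{sec:examples}, and prove them in Section~\ref{sec:proofs}. The field $f_\theta$ is arbitrary within the stated bounds. Its architecture and the training algorithm play no role.

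\subsection{Main results}\label{sec:main}

\begin{theorem}\label{thm:equiv}
A linear multistep or Runge--Kutta method is stable for discovery if and only if its symbol $\bb$ is invertible in $\ell^1(G)$.
\end{theorem}

For a stable method, the formal IMDE is the asymptotic expansion of an actual vector field, and this field is what the network learns.

\begin{theorem}\label{thm:exact}
Let the method be stable. There are $\eta,C_0>0$, depending only on the method, with the following properties for every bounded Lipschitz target $f$.
\begin{enumerate}
\item[(a)] If $C_0h[f]\le\eta$, there is exactly one bounded field $f_h$ with $h[f_h]\le\eta$ and $\Res(f_h)=0$ on $\R^D$. It satisfies $[f_h]\le C_0[f]$ and $\norm{f_h}_\infty\le C_0\norm f_\infty$.
\item[(b)] If $f\in C_b^\infty$, then $\norm{f_h-f_h^K}_\infty=O(h^{K+1})$ for every $K$. In particular $\norm{f_h-f}_\infty=O(h^p)$.
\item[(c)] Let $1\le q\le\infty$ and $Q>0$. For $0<h<h_0$, every $f_\theta$ with $\norm{f_\theta}_\infty\le Q$ and $h[f_\theta]\le\eta$ satisfies
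\[
\norm{f_\theta-f_h}_{L^q(\K)}\le C_0\,\Loss_q(f_\theta)+Ce^{-c/h}.
\]
The positive constants $h_0,c,C$ do not depend on $h$ or $f_\theta$.
\end{enumerate}
\end{theorem}

In (c) the Lipschitz constant of the network may be as large as $\eta/h$. The exponential term is present only because the loss is measured on a bounded set. The next theorem applies to all methods.

\begin{theorem}\label{thm:order}
Consider a method of order $p$ and index $\nu$. Let $f\in C_b^\infty$, $1\le q\le\infty$ and $Q>0$. Let $r\ge1$, $K\ge0$ and $1\le k\le\nu$ be integers. There are $h_0,C>0$ such that, for $0<h<h_0$, every $f_\theta$ with $\norm{f_\theta}_{r,\infty}\le Q$ satisfies
\begin{align}
\norm{f_\theta-f_h^K}_{L^q(\K)}&\le C\big(\Loss_q(f_\theta)+h^{rk}+h^{K+1}\big),\label{eq:order1}\\
\norm{f_\theta-f}_{L^q(\K)}&\le C\big(\Loss_q(f_\theta)+h^{\min\{p,\,r\nu\}}\big).\label{eq:order2}
\end{align}
\end{theorem}

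The residual of such a network is Lipschitz uniformly in $h$. Hence $\Loss_\infty(f_\theta)$ is at most the largest residual at the training points plus a constant times their fill distance in $\B$, and \eqref{eq:order2} is also an estimate in terms of finitely many samples.

If $r\nu>p$, then \eqref{eq:order1} gives $f_\theta-f=h^pf_p+O(h^{p+1}+\Loss_q(f_\theta))$, so the order $p$ is exact unless $f_p$ vanishes on $\K$. The exponent $r\nu$ is exact as well. Call a point $x_0$ \emph{$k$-regular} for $f$ if, for each $j\le k$, the vectors $F_f(\tau)(x_0)$ with $|\tau|=j$ are linearly independent. For $k=1$ this means $f(x_0)\ne0$, and for $k=2$ it means $f'f(x_0)\ne0$.

\begin{theorem}\label{thm:sharp}
Let $\nu<\infty$ and $r\ge1$.
\begin{enumerate}
\item[(a)] Let $f\in C_b^\infty$ be any target with a $\nu$-regular point in $\K$, and let $K\ge r\nu$. For every $\varepsilon>0$ there are $c>0$ and, for all small $h$, smooth fields $g_h$ with $\norm{g_h}_{r,\infty}\le\norm f_{r,\infty}+2$ and
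\[
\norm{g_h-f_h^K}_{L^\infty(\K)}=ch^{r\nu},\qquad \Loss_\infty(g_h)\le\varepsilon\,ch^{r\nu}.
\]
Thus, for $q=\infty$ and $k=\nu$, the term $h^{r\nu}$ in \eqref{eq:order1} cannot be replaced by $o(h^{r\nu})$.
\item[(b)] Let $\nu\le p$. Suppose that the method is an RK method with rational $a_{ij}$, or that $\Sigma_\nu$ has a zero. Then there is a polynomial target $f$, in a suitable dimension, such that for each $\K$ containing $0$ there are $c>0$ and smooth fields $g_h$, bounded in $W^{r,\infty}$, with
\[
\Res(g_h)=0\ \text{ on }\B,\qquad \norm{g_h-f}_{L^\infty(\K)}\ge ch^{r\nu}
\]
for all small $h$. If $\Sigma_\nu$ has a zero, the lower bound also holds in $L^1(\K)$.
\end{enumerate}
\end{theorem}

For $r=1$, the fields $g_h$ can be approximated uniformly by piecewise linear interpolants with comparable Lipschitz constants, and these are ReLU networks \cite{He}. The residual is continuous under such approximation by Lemma~\ref{lem:linear} below. So the lower bound in (b) is realized by ReLU networks with arbitrarily small loss.

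\subsection{The necessity of the hypotheses}\label{sec:examples}

\begin{example}\label{ex:rk4}
Apply the classical RK method, with weights $(\frac16,\frac13,\frac13,\frac16)$, to
\[
f(u)=(1,\;u_1,\;0),\qquad
g_h(u)=\Big(1,\;u_1,\;h^2\cos\frac{16\pi H(u)}{3h^2}\Big),\qquad H(u)=u_2-\tfrac12u_1^2 .
\]
The first two components describe free fall and are integrated exactly. At the four stages, $H$ takes the values $H$, $H-h^2/8$, $H+h^2/8$ and $H$. Since $\frac13+\frac23\cos\frac{2\pi}3=0$, the third component does not move. Thus $\Phi_{h,g_h}=\phi_{h,f}$ on all of $\R^3$, and $g_h$ has zero loss on every data set.

On bounded sets $g_h$ is Lipschitz uniformly in $h$, and its distance from $f$ is of order $h^2$. The error does not average out along solutions. Indeed $H$ is conserved, so the solution of $\dot u=g_h(u)$ from the origin drifts away from the true one by $th^2$.
\end{example}

The second example shows that an unstable method may have no exact IMDE. It also shows that the exact IMDE of a stable method may have only finitely many derivatives, so that it cannot be found in a class of analytic fields.

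\begin{example}
Take $f(y)=y(1-y)$ and an LMM with polynomials $\alpha(\zeta)=\sum\alpha_m\zeta^m$ and $\beta(\zeta)=\sum\beta_m\zeta^m$. Suppose that $\beta(\zeta_0)=0$, $\alpha(\zeta_0)\ne0$ and $\zeta_0\ne0$. We claim that no $g\in W^{k,\infty}(0,1)$ with integer $k>|\log|\zeta_0||/h$ has zero residual on $[0,1]$.

Such a $g$ would vanish at the equilibria $0$ and $1$. Let $y(t)=1/(1+e^{-t})$ and $U(z)=\int_\R e^{-zt}g(y(t))\,dt$. As $t\to\pm\infty$, the function $g(y(t))$ is a polynomial in $e^{-|t|}$ without constant term, up to $O(e^{-k|t|})$. So $U$ is holomorphic for $|\operatorname{Re}z|<1$ and continues meromorphically to $|\operatorname{Re}z|<k$, with only real poles. Transforming the equation $\Res(g)(y(t))=0$ for $0<\operatorname{Re}z<1$ and continuing gives
\[
h\,\beta(e^{hz})\,U(z)=\alpha(e^{hz})\,\frac{\pi}{\sin\pi z},\qquad|\operatorname{Re}z|<k .
\]
This fails at a nonreal $z$ with $e^{hz}=\zeta_0$, which proves the claim.

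For the trapezoidal LMM, $\zeta_0=-1$, and no Lipschitz field has zero loss on $[0,1]$, for any $h$. For the two-step Adams--Bashforth method, which is stable, $\zeta_0=1/3$, and $f_h$ has at most $(\log3)/h$ bounded derivatives.
\end{example}

\subsection{Proofs}\label{sec:proofs}

We first establish an algebraic alternative: the symbol has either an approximate inverse or an approximate kernel, both with finite support. The first case yields the upper bounds and the second yields the lower bounds.

\begin{lemma}\label{lem:algebra}
Let $\Gamma$ be $G$ or one of the groups $G_k$.
\begin{enumerate}
\item[(a)] If $\bb$ is invertible in $\ell^1(\Gamma)$, there are finite linear combinations of words $\mm,\ee,\ee',\zz,\zz'$ such that, in $\ell^1(\F)$,
\begin{equation}\label{eq:parametrix}
1=\mm\bb+\ee+\zz=\bb\mm+\ee'+\zz',\qquad\norm\ee,\norm{\ee'}\le\tfrac18 .
\end{equation}
Here $\zz$ and $\zz'$ are combinations of differences $w-w'$ of words with the same image in $\Gamma$.
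\item[(b)] If $\bb$ is not invertible in $\ell^1(\Gamma)$, there is $E:\Gamma\to[-1,1]$ with $E(1)\ge\frac12$ and
\begin{equation}\label{eq:kernel}
\sum_ib_iE(\gamma\sy_i)=0\quad\text{for all }\gamma\in\Gamma .
\end{equation}
Moreover, for each $\varepsilon>0$ there is a finitely supported $E_\varepsilon$ with
\begin{equation}\label{eq:approxkernel}
\max|E_\varepsilon|=1,\qquad\Big|\sum_ib_iE_\varepsilon(\gamma\sy_i)\Big|\le\varepsilon\quad\text{for all }\gamma\in\Gamma .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose one word for each element of $\Gamma$, and use these words to lift elements of $\ell^1(\Gamma)$. Let $\mm$ be the lift of a finite truncation of $\bb^{-1}$, so accurate that the images of $1-\mm\bb$ and $1-\bb\mm$ have norm at most $1/8$. Let $\ee$ and $\ee'$ be the lifts of these two images. The remainders $\zz,\zz'$ have image zero, so they have the stated form.

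(b) Suppose that the left ideal $\ell^1(\Gamma)\bb$ is dense. Then it contains an invertible element, so $\bb$ has a left inverse. By Kaplansky's theorem \cite{Kaplansky,Montgomery}, a left inverse in $\ell^1(\Gamma)$ is a two-sided inverse, for every group $\Gamma$. This contradicts the hypothesis. The Hahn--Banach theorem therefore gives a nonzero $E\in\ell^\infty(\Gamma)$ that annihilates every $\gamma\bb$, which is \eqref{eq:kernel}. Scaling and left translation preserve \eqref{eq:kernel} and give the normalization.

Let $|\gamma|$ be the word length, and multiply $E$ by $\max\{0,1-|\gamma|/n\}$. This factor changes by at most $1/n$ between $\gamma$ and $\gamma\sy_i$. For the product, the left side of \eqref{eq:kernel} is thus at most $\sum|b_i|/n$ in modulus. Taking $n$ large and normalizing gives \eqref{eq:approxkernel}.
\end{proof}

The next lemma linearizes the residual without differentiating the perturbation.

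\begin{lemma}\label{lem:linear}
Let $\delta=\tilde g-g$. With $C$ depending only on the method, we have pointwise
\[
\big|\Res(g)-\Res(\tilde g)-\pi_{\bar g}(\bb)\delta\big|\le Ch[\tilde g]\sum_j\big|\pi_{\bar g}(\sy_j)\delta\big| .
\]
\end{lemma}

\begin{proof}
For an LMM the left side is zero. For an RK method write $Y_i=Y_i^g(x)$ and $\tilde Y_i=Y_i^{\tilde g}(x)$. The left side is $|\sum b_i(\tilde g(\tilde Y_i)-\tilde g(Y_i))|$. The identity
\[
\tilde Y_i-Y_i=h\sum_ja_{ij}\big(\tilde g(\tilde Y_j)-\tilde g(Y_j)+\delta(Y_j)\big)
\]
gives $\max_i|\tilde Y_i-Y_i|\le\frac43ah\max_j|\delta(Y_j)|$, with $a$ as in Lemma~\ref{lem:maps}. The claim follows.
\end{proof}

To localize the estimates we use, for $\lambda\ge0$, the weighted norm
\[
\norm u_\omega=\norm{\omega u}_{L^q(\R^D)},\qquad\omega(x)=e^{-\lambda\operatorname{dist}(x,\K)/h}.
\]
We allow $\lambda=0$ only when $q=\infty$, so that bounded functions have finite norm. For fixed $\lambda>0$ and $h\le1$,
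\begin{equation}\label{eq:tail}
\norm u_{L^q(\K)}\le\norm u_\omega\le\norm u_{L^q(\B)}+Ce^{-\lambda R/(2h)}\norm u_\infty .
\end{equation}
Given a decomposition \eqref{eq:parametrix}, we need the bound
\begin{equation}\label{eq:bounded}
\norm{\pi_{\bar g}(w)u}_\omega\le2\norm u_\omega\quad\text{for each letter $w$ and each word $w$ in }\mm,\ee,\zz .
\end{equation}
It is trivial if $q=\infty$ and $\lambda=0$. It also holds whenever $\lambda\norm{\bar g}_\infty$ and $h[\bar g]$ are small enough, depending on $D$ and on these finitely many words. Indeed, by Lemma~\ref{lem:maps}, the map $w^{\bar g}$ changes $\omega$ by a factor of at most $\exp(C_w\lambda\norm{\bar g}_\infty)$, and its Jacobian determinant is $1+O(h[\bar g])$.

\begin{lemma}\label{lem:upper}
Assume \eqref{eq:parametrix} and \eqref{eq:bounded}. There is $\eta>0$, depending only on the method and on $\norm\mm$, such that for $h[\tilde g]\le\eta$ the difference $\delta=\tilde g-g$ satisfies
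\[
\norm\delta_\omega\le4\norm\mm\,\norm{\Res(\tilde g)-\Res(g)}_\omega+2\norm{\pi_{\bar g}(\zz)\delta}_\omega .
\]
If $\Gamma=G$, the last term vanishes.
\end{lemma}

\begin{proof}
Write $\pi=\pi_{\bar g}$. By \eqref{eq:parametrix}, $\delta=\pi(\mm)\pi(\bb)\delta+\pi(\ee)\delta+\pi(\zz)\delta$. Lemma~\ref{lem:linear} and \eqref{eq:bounded} give
\[
\norm\delta_\omega\le2\norm\mm\big(\norm{\Res(\tilde g)-\Res(g)}_\omega+C\eta\norm\delta_\omega\big)+\tfrac14\norm\delta_\omega+\norm{\pi(\zz)\delta}_\omega .
\]
Choose $\eta$ with $2\norm\mm C\eta\le1/4$. If $\Gamma=G$, then $\pi(\zz)=0$ by Lemma~\ref{lem:relations}(b).
\end{proof}

For the lower bounds we transplant an approximate kernel from the group to phase space.

\begin{lemma}\label{lem:lower}
Let $k,r\ge1$ and $\varepsilon>0$, and let $E_\varepsilon$ be a finitely supported function on $G_k$ satisfying \eqref{eq:approxkernel}. Let $x_0$ be $k$-regular for $f\in C_b^\infty$, and let $g=f_h^K$ for some $K\ge0$. There are $c>0$ and, for all small $h$, smooth fields $\delta_h$ supported within distance $O(h)$ of $x_0$, such that
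\[
\norm{\delta_h}_{r,\infty}\le1,\qquad\norm{\delta_h}_\infty=ch^{rk},\qquad
\norm{\Res(g+\delta_h)-\Res(g)}_\infty\le2\varepsilon\,ch^{rk}.
\]
\end{lemma}

\begin{proof}
Let $S\subset G_k$ be a finite set containing $\gamma$ and all $\gamma\sy_i^{-1}$ whenever $E_\varepsilon(\gamma)\ne0$. Choose a word $w_\gamma$ for each $\gamma\in S$. Words act through the field $\bar g$, which is $f+O(h)$ in $C_b^\infty$. Write $\pi=\pi_{\bar g}$.

For distinct $\gamma,\gamma'\in S$, the B-series of $w=w_\gamma w_{\gamma'}^{-1}$ has its first nonzero coefficients at some order $j\le k$. By regularity, $w^{\bar g}(x_0)-x_0=h^jV+O(h^{j+1})$ with $V\ne0$. Hence there is $\kappa>0$ such that, with $\ell=\kappa h^k$ and $h$ small, each of these finitely many maps moves $x_0$ by at least $4\ell$ and has Lipschitz constant at most $2$. It therefore moves the closed ball $B(x_0,\ell)$ off itself.

Let $\chi(x)=\chi_0((x-x_0)/\ell)$, where $\chi_0$ is smooth, supported in the unit ball, and $0\le\chi_0\le\chi_0(0)=1$. By the previous paragraph, the functions $\chi_\gamma=\pi(w_\gamma^{-1})\chi$, $\gamma\in S$, have disjoint supports. So $\psi=\sum_\gamma E_\varepsilon(\gamma)\chi_\gamma$ satisfies $\norm\psi_\infty=1$ and $\norm\psi_{r,\infty}\le Ch^{-rk}$.

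If $E_\varepsilon(\gamma)\neq0$, the words $\sy_iw_\gamma^{-1}$ and $(w_{\gamma\sy_i^{-1}})^{-1}$ have the same image in $G_k$. Since $[\chi]=O(h^{-k})$, Lemma~\ref{lem:relations}(a) gives $\pi(\sy_i)\chi_\gamma=\chi_{\gamma\sy_i^{-1}}+O(h)$. Therefore
\[
\pi(\bb)\psi=\sum_{\gamma\in S}\Big(\sum_ib_iE_\varepsilon(\gamma\sy_i)\Big)\chi_\gamma+O(h),
\qquad\norm{\pi(\bb)\psi}_\infty\le\varepsilon+O(h).
\]
Let $\delta_h$ be $ch^{rk}\psi$ times a unit vector, with $c$ small, and apply Lemma~\ref{lem:linear}.
\end{proof}

The last lemma concerns Butcher's test system. On $N_k$, with coordinates $u_\tau$ for $|\tau|\le k$, define the polynomial field
\begin{equation}\label{eq:tree}
v_\bullet(u)=1,\qquad v_{[\tau_1,\dots,\tau_m]}(u)=u_{\tau_1}\cdots u_{\tau_m}.
\end{equation}
We consider it for the moment without a cutoff.

\begin{lemma}\label{lem:tree}
The origin is $k$-regular for \eqref{eq:tree}, and all elementary differentials of order greater than $k$ vanish identically. The stage maps are right translations of the group $N_k$:
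\[
Y_i^v(u)=u\,\Delta_h(\sy_i).
\]
For an RK method with rational $a_{ij}$, the subgroup $G_k\subset N_k$ is discrete.
\end{lemma}

\begin{proof}
By induction on $|\tau|\le k$, the vector $F_v(\tau)(0)$ is $\sigma(\tau)$ times the unit vector of the coordinate $u_\tau$. This proves regularity. Give $u_{\tau'}$ the weight $|\tau'|$. By another induction, the $\tau'$-component of $F_v(\tau)$ is a homogeneous polynomial of weight $|\tau'|-|\tau|$. So $F_v(\tau)=0$ for $|\tau|>k$. It follows that every B-series of $v$ is a polynomial and that $B_h(\gamma,0)=\Delta_h\gamma$.

Each $v_\tau$ depends only on coordinates of smaller trees. The stage equations and the differential equation thus have unique solutions, which are polynomial in $(h,u)$ and so equal their B-series. Writing $u=\Delta_h\gamma$ and using \eqref{eq:comp},
\[
Y_i^v(u)=B_h(\sy_i,B_h(\gamma,0))=\Delta_h(\gamma\sy_i)=u\,\Delta_h(\sy_i).
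\]
Finally, let $n\ge1$ be an integer with all $na_{ij}\in\Z$, and take $h=n$. Then $Y_i^v$ adds to each $u_\tau$ an integer polynomial in the coordinates of smaller trees. It is therefore a bijection of the integer lattice. The orbit $\Delta_nG_k$ of the origin lies in this lattice, so $G_k$ is discrete.
\end{proof}

We can now prove the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
If $\bb$ is invertible in $\ell^1(G)$, apply Lemma~\ref{lem:upper} with $\Gamma=G$, $q=\infty$ and $\lambda=0$. This gives \eqref{eq:stable} with constants independent of $D$.

Suppose that $\bb$ is not invertible, and let $\varepsilon>0$. Take $E_\varepsilon$ on $G$ from Lemma~\ref{lem:algebra}(b). Distinct B-series differ on some tree. So for large $k$ the projection $G\to G_k$ is injective on the finite set of all $\gamma$ and $\gamma\sy_i^{-1}$ with $E_\varepsilon(\gamma)\ne0$. Summing $E_\varepsilon$ over the fibers of the projection then gives a function on $G_k$ that still satisfies \eqref{eq:approxkernel}.

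Apply Lemma~\ref{lem:lower} with $K=0$, $r=1$, $x_0=0$, and $f$ a cutoff of \eqref{eq:tree}. The Lipschitz constants of $f$ and $f+\delta_h$ stay bounded as $h\to0$. Thus \eqref{eq:stable} would imply $1\le2\varepsilon C$. Since $\varepsilon$ is arbitrary, the method is not stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Theorem~\ref{thm:equiv} we have \eqref{eq:parametrix} with $\Gamma=G$. By Lemma~\ref{lem:relations}(b), $\pi_v(\zz)=\pi_v(\zz')=0$ for every admissible $v$.

(a) Choose $C_0\ge\max\{1,4\norm\mm\}$ so large that $4\norm\mm[d_h]\le C_0[f]$ and $2\norm\mm\norm{d_h}_\infty\le C_0\norm f_\infty$. Put $L=C_0[f]$, so that $hL\le\eta$. The bounded fields with $[g]\le L$ form a complete metric space under the supremum norm. On this space define
\[
\mathcal Tg=g+\pi_{\bar g}(\mm)\Res(g)=\pi_{\bar g}(\mm)d_h+\pi_{\bar g}(\ee)g ,
\]
where the second form follows from \eqref{eq:res} and \eqref{eq:parametrix}. For small $\eta$, the words in $\mm$ and $\ee$ act with Lipschitz constant at most $2$. Hence
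\[
[\mathcal Tg]\le2\norm\mm[d_h]+\tfrac14L\le L .
\]
The third bound of Lemma~\ref{lem:maps} gives
\[
\norm{\mathcal Tg-\mathcal T\tilde g}_\infty\le\big(\tfrac18+ChL\big)\norm{g-\tilde g}_\infty .
\]
So for small $\eta$ the map $\mathcal T$ is a contraction. Its fixed point $g=f_h$ satisfies $\pi_{\bar g}(\mm)\Res(g)=0$. Applying $\pi_{\bar g}(\bb)$ and using the second identity in \eqref{eq:parametrix}, we get $\Res(g)=\pi_{\bar g}(\ee')\Res(g)$. Since $\norm{\ee'}<1$, the residual is zero. The fixed point equation also gives $\norm{f_h}_\infty\le\frac87\norm\mm\norm{d_h}_\infty$. Uniqueness follows from \eqref{eq:stable}.

(b) Apply \eqref{eq:stable} to $f_h$ and $f_h^K$, and use \eqref{eq:formal}.

(c) Take $g=f_h$ and $\tilde g=f_\theta$. By the bounds in (a), condition \eqref{eq:bounded} holds for a fixed small $\lambda>0$ and all small $h$. Lemma~\ref{lem:upper} gives $\norm{f_\theta-f_h}_\omega\le4\norm\mm\norm{\Res(f_\theta)}_\omega$. The residual is bounded by $C(\norm f_\infty+Q)$, so \eqref{eq:tail} finishes the proof.
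\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Since $k-1<\nu$, we have \eqref{eq:parametrix} with $\Gamma=G_{k-1}$. Take $g=f_h^K$, $\tilde g=f_\theta$ and $\delta=f_\theta-f_h^K$. For $h\le1$, the fields $\bar g$ form a bounded subset of $C_b^\infty$, and $\norm\delta_{r,\infty}\le C$. Thus Lemma~\ref{lem:upper} applies for small $\lambda$ and $h$, and it remains to estimate $\pi_{\bar g}(\zz)\delta$.

Let $\mathcal A_\ell\delta(y)$ be the mean of $|\delta|$ over the ball $B(y,\ell)$. Then
\begin{equation}\label{eq:interp}
\ell\,\norm{\nabla\delta}_{L^\infty(B(y,\ell))}\le C\big(\mathcal A_\ell\delta(y)+\ell^r\big).
\end{equation}
To see this, let $T$ be the Taylor polynomial of $\delta$ at $y$ of degree $r-1$. On the ball, $|\delta-T|+\ell|\nabla(\delta-T)|\le C\ell^r$. Also $\ell|\nabla T|\le C\mathcal A_\ell T(y)$, by scaling and the equivalence of norms on polynomials of degree less than $r$.

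For each difference $w-w'$ occurring in $\zz$, Lemma~\ref{lem:relations}(a) gives $\norm{w^{\bar g}-w'^{\bar g}}_\infty\le C_1h^k$. Take $\ell=Ah^k$ with $A\ge C_1$. By \eqref{eq:interp},
\[
\big|\delta\circ w^{\bar g}-\delta\circ w'^{\bar g}\big|\le\frac CA\big((\mathcal A_\ell\delta)\circ w^{\bar g}+\ell^r\big).
\]
If $\lambda\le1/A$, the weight changes by a factor of at most $e$ over distances up to $\ell$. Young's inequality then gives $\norm{\mathcal A_\ell\delta}_\omega\le e\norm\delta_\omega$. Together with \eqref{eq:bounded}, this yields
\[
\norm{\pi_{\bar g}(\zz)\delta}_\omega\le\frac{C_2}A\big(\norm\delta_\omega+\ell^r\norm1_\omega\big),
\]
where $C_2$ does not depend on $A$, $\lambda$ or $h$. Fix $A\ge\max\{C_1,4C_2\}$, and then fix $\lambda>0$ small. Lemma~\ref{lem:upper} now gives
\[
\norm\delta_\omega\le C\big(\norm{\Res(f_\theta)}_\omega+\norm{\Res(f_h^K)}_\omega+h^{rk}\big).
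\]
With \eqref{eq:formal} and \eqref{eq:tail}, this is \eqref{eq:order1}. For \eqref{eq:order2}, take $K=p-1$, so that $f_h^K=f$, and $k=\min\{p,\nu\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Apply Lemma~\ref{lem:algebra}(b) and Lemma~\ref{lem:lower} with $k=\nu$ and with $\varepsilon/3$ in place of $\varepsilon$. Put $g_h=f_h^K+\delta_h$. By \eqref{eq:formal}, the residual of $f_h^K$ is $o(h^{r\nu})$, and the claim follows.

(b) Let $v$ be the field \eqref{eq:tree} on $N_\nu$, and let $f(u,u')=(v(u),0)$ on $N_\nu\times\R$. Its B-series terminate at order $\nu\le p$, so $\Res(f)=0$. We shall construct a smooth bounded function $\psi$ on $N_\nu$ with $\psi(0)\ge\frac12$ and
\begin{equation}\label{eq:psi}
\sum_ib_i\,\psi(u\,\sy_i)=0\quad\text{for all }u\in N_\nu,
\end{equation}
such that the derivatives of order $j$ of $\psi_h=\psi\circ\Delta_{1/h}$ are $O(h^{-j\nu})$ on compact sets. Given $\psi$, put
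\[
g_h(u,u')=\big(v(u),\;h^{r\nu}\psi_h(u)\big).
\]
The last component does not influence the $u$-components of the stages. By Lemma~\ref{lem:tree}, its residual is $-h^{r\nu}\sum b_i\psi_h(u\,\Delta_h\sy_i)$, which vanishes by \eqref{eq:psi}. So $\Res(g_h)=0$. After a cutoff, $g_h$ is bounded in $W^{r,\infty}$, and $|g_h-f|\ge\frac12h^{r\nu}$ at the origin.

Suppose first that $\Sigma_\nu(\xi)=0$. Then $\xi\ne0$, and $\psi(u)=\cos(\xi\cdot\Lambda(u))$ satisfies \eqref{eq:psi} because $\Lambda$ is a homomorphism. The formula $\psi_h=\cos\big(\sum_j\xi_jh^{-j}\Lambda_j\big)$ gives the derivative bounds. Replacing the coordinates $u_{\tau_j}$ by $\Lambda_j(u)$ is a triangular change of variables that preserves volume. By the Riemann--Lebesgue lemma, $\int_\K\psi_h^2$ tends to half the volume of $\K$. Since $|\psi_h|\ge\psi_h^2$, the lower bound in $L^1(\K)$ follows.

Suppose instead that the $a_{ij}$ are rational. By Lemma~\ref{lem:tree}, $G_\nu$ is discrete. So the unit element has a compact neighborhood $W$ whose translates $W\gamma$, $\gamma\in G_\nu$, are disjoint and locally finite. Take a smooth $\chi$ supported in $W$ with $\chi(0)=1$, take $E$ from \eqref{eq:kernel} with $\Gamma=G_\nu$, and set
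\[
\psi(u)=\sum_{\gamma\in G_\nu}E(\gamma)\,\chi(u\gamma^{-1}).
\]
Then $\sum_ib_i\psi(u\sy_i)=\sum_\gamma\big(\sum_ib_iE(\gamma\sy_i)\big)\chi(u\gamma^{-1})=0$. Near any point, $\psi_h$ consists of at most one term
$E(\gamma)\,\chi\big(\Delta_{1/h}(u\,(\Delta_h\gamma)^{-1})\big)$.
If this term is nonzero at $u$, then $\Delta_h\gamma\in(\Delta_hW)^{-1}u$. This set is bounded when $u$ is bounded and $h\le1$. The maps $u\mapsto u(\Delta_h\gamma)^{-1}$ therefore have uniformly bounded derivatives on compact sets. As the linear map $\Delta_{1/h}$ has norm $h^{-\nu}$, the derivative bounds follow.
\end{proof}

\section{Application to classical methods}\label{sec:methods}

\subsection{Stability criteria and an order barrier}

A weight $b_j$ is \emph{dominant} if $|b_j|>\sum_{i\ne j}|b_i|$. Let $I=\{i:b_i\ne0\}$ and fix $i_0\in I$. We say that an RK method has \emph{independent stages} if no nontrivial product of integer powers of the rational functions $P_i/P_{i_0}$, $i\in I\setminus\{i_0\}$, equals $1$.

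\begin{theorem}\label{thm:criteria}
\mbox{}
\begin{enumerate}
\item[(a)] An LMM is stable if $\sum\beta_m\zeta^m$ has no root on the unit circle. Otherwise $\nu=1$.
\item[(b)] A method with a dominant weight is stable. An RK method with independent stages and no dominant weight has finite index, and so is unstable.
\item[(c)] A stable RK method with independent stages and nodes in $[0,1]$ has order at most $5$. More precisely, order $5$ is the largest possible for a method with a dominant weight and nodes in $[0,1]$.
\item[(d)] Without independence there is no barrier: stable explicit RK methods with nodes in $[0,1]$ exist of arbitrarily high order.
\end{enumerate}
\end{theorem}

The condition in (a) is the one used for Adams--Moulton methods in \cite{LG}.

\begin{proof}
(a) For an LMM, $G$ and all $G_k$ with $k\ge1$ are infinite cyclic, and $\bb$ is the stated polynomial in the generator.

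(b) If $b_j$ is dominant, then $\norm{(b_j\sy_j)^{-1}\bb-1}<1$, so $\bb$ is invertible. Now let the stages be independent. A rational function with value $1$ at $0$ is determined by its zeros and poles. So the integer vectors of multiplicities of the $P_i/P_{i_0}$ are linearly independent over $\mathbb Q$, hence over $\R$. These multiplicities are the residues of the logarithmic derivatives. Thus the series $\log(P_i/P_{i_0})$ are linearly independent over $\R$, and so are the vectors $\Lambda(\sy_i)-\Lambda(\sy_{i_0})\in\R^k$ for large $k$. The relative phases of the terms of $\Sigma_k$ can then be chosen freely. If no weight is dominant, the $|b_i|$ are the side lengths of a closed, possibly degenerate, polygon. So $\Sigma_k$ has a zero, and \eqref{eq:test} applies.

(c) By (b) it suffices to consider a method with a dominant weight $b_j$. This weight is positive because $\sum b_i=1$. Put $x_i=2c_i-1\in[-1,1]$ and suppose that $p\ge6$. Then $\sum b_iP(x_i)=\frac12\int_{-1}^1P$ for all polynomials $P$ of degree at most $5$. If $|P|\le1$ on $[-1,1]$ and $P(x_j)=1$, the left side is positive. We construct such a $P$ with nonpositive integral. By reflection we may assume $x_j\ge0$.

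The Chebyshev polynomial $T_5$ equals $1$ at $x_*=\cos(2\pi/5)$ and has the even antiderivative
\[
J(x)=\tfrac83x^6-5x^4+\tfrac52x^2 .
\]
Let $P$ be $T_5$ composed with an increasing affine map that sends $[-1,1]$ onto an interval $[-t_-,t_+]\subset[-1,1]$ and $x_j$ to $x_*$. We need $J(t_+)\le J(t_-)$. If $x_j\ge x_*$, take $t_-=t_+=x_*/x_j$. If $x_j<x_*$, take
\[
t_+=\cos\frac\pi{10},\qquad t_-=\frac{t_+(1+x_j)-2x_*}{1-x_j}\in[0.33,\,t_+].
\]
On $[0.33,t_+]$ the function $J$ first increases and then decreases. Since $J(0.33)>0.21$ and $J(t_+)<J(1)=\frac16$, its minimum is at $t_+$. This proves $p\le5$. The three-stage Radau IIA method has order $5$ and weights $\frac{16-\sqrt6}{36},\frac{16+\sqrt6}{36},\frac19$, of which the second is dominant.

(d) Let $n=p+1$, and let $\Psi$ be one step of size $h/n$ of an explicit method of order $p$ with nodes in $[0,1]$, for instance extrapolated Euler. Consider the RK method $\id+h\sum_{j=0}^nb_j\,g\circ\Psi^j$. It has order at least $p$ if the quadrature rule with weights $b_j$ and nodes $j/n$ is exact for degrees below $p$. Its weighted stages are powers of $\Psi$, so it is stable if $\sum b_j\zeta^j$ has no root on the unit circle.

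Start from any such rule and add $(t_1+t_2\zeta)(\zeta-1)^p$ to this polynomial, which preserves exactness. A given nonreal $\zeta$ on the circle is a root for exactly one $(t_1,t_2)\in\R^2$, depending smoothly on $\zeta$. The point $-1$ is a root only on a line, and $1$ is never a root. Hence almost every $(t_1,t_2)$ gives a stable method.
\end{proof}

\subsection{The indices of standard methods}

\begin{theorem}\label{thm:table}
The entries of Table~\ref{tab} hold. In each unstable row $\Sigma_\nu$ has a zero, so the reduced order is attained, in every $L^q$ norm, by fields with zero loss.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Stability for discovery. The last column is $\min\{p,\nu\}$, the guaranteed order for Lipschitz networks. One step is taken per data step unless stated otherwise.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
Method & $p$ & Stable & $\nu$ & Order\\
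\midrule
BDF with $M$ steps & $M$ & yes & $\infty$ & $M$\\
Two-step Adams--Bashforth; RK midpoint rules & 2 & yes & $\infty$ & 2\\
Two-step Adams--Moulton; Kutta's third-order method & 3 & yes & $\infty$ & 3\\
England's four-stage method & 4 & yes & $\infty$ & 4\\
Three-stage Radau IIA & 5 & yes & $\infty$ & 5\\
\midrule
Trapezoidal rule; Heun's second-order method & 2 & no & 1 & 1\\
$3/8$-rule; two-stage Gauss & 4 & no & 1 & 1\\
Any RK method with $n\ge2$ equal substeps & $p$ & no & 1 & 1\\
Bogacki--Shampine & 3 & no & 2 & 2\\
Classical Runge--Kutta & 4 & no & 2 & 2\\
Dormand--Prince & 5 & no & 3 & 3\\
\bottomrule
\end{tabular}
\end{table}

England's method \cite{England} has the same cost as the classical one. Its nonzero stage coefficients are $a_{21}=\frac12$, $a_{31}=a_{32}=\frac14$, $a_{42}=-1$, $a_{43}=2$, and its weights are $(\frac16,0,\frac23,\frac16)$. The other coefficients can be found in \cite{BS,ButcherBook,DP}.

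\begin{proof}
\emph{The stable rows.} Each of these methods has a dominant weight. BDF and the midpoint rules have a single nonzero weight. The two Adams methods have weights $(-\frac12,\frac32,0)$ and $(-\frac1{12},\frac8{12},\frac5{12})$, and Kutta's method has $(\frac16,\frac23,\frac16)$. The remaining weights were given above.

\emph{Index one.} For the trapezoidal rule and Heun's method, $\Sigma_1(\xi)=(1+e^{\ii\xi})/2$. For the $3/8$-rule it is $(1+e^{\ii\xi/3})^3/8$, and for the Gauss method it is $e^{\ii\xi/2}\cos(\sqrt3\,\xi/6)$. With $n$ substeps it contains the factor $\sum_{j<n}e^{\ii j\xi/n}$. All of these functions have zeros.

\emph{The classical method.} In $G_1$ the symbol is $(1+4\zeta+\zeta^2)/6$, which is invertible. For $k=2$ the vectors $\Lambda(\sy_i)$ are $(0,0)$, $(\frac12,-\frac18)$, $(\frac12,\frac18)$ and $(1,0)$. Thus $\Sigma_2(0,16\pi/3)=0$, as in Example~\ref{ex:rk4}.

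\emph{Bogacki--Shampine.} The weights are $(\frac29,\frac13,\frac49)$ at the nodes $(0,\frac12,\frac34)$. In $G_1$ the symbol is $(2+3\zeta^2+4\zeta^3)/9$. A root on the unit circle would also be a root of the reversed polynomial $4+3\zeta+2\zeta^3$. Eliminating $\zeta^3$ gives $\zeta=1\pm\sqrt3$, which is impossible. For $k=2$ the vectors $\Lambda(\sy_i)$ are $(0,0)$, $(\frac12,-\frac18)$ and $(\frac34,\frac3{32})$. The last two are independent and no weight is dominant, so $\Sigma_2$ has a zero.

\emph{Dormand--Prince.} The weighted stages have the following data.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
i&1&3&4&5&6\\\hline
b_i&\frac{35}{384}&\frac{500}{1113}&\frac{125}{192}&-\frac{2187}{6784}&\frac{11}{84}\\
c_i&0&\frac3{10}&\frac45&\frac89&1\\
a_{i2}&0&\frac9{40}&-\frac{56}{15}&-\frac{25360}{2187}&-\frac{355}{33}
\end{array}
\]
They satisfy $\sum_ja_{ij}c_j=c_i^2/2$ and $\sum_ja_{ij}c_j^2=c_i^3/3$. The unweighted second stage is an Euler step with $c_2=\frac15$.

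We first show that $\nu\ge3$. In $N_2$ each weighted stage coincides with the flow at time $c_ih$. So $\bb$ is supported in the cyclic group generated by the flow at time $h/90$, where it is the polynomial
\[
b_1+b_3\zeta^{27}+b_4\zeta^{72}+b_5\zeta^{80}+b_6\zeta^{90}.
\]
Suppose that $\zeta$ is a root on the unit circle. Then $\zeta^{-1}=\bar\zeta$ is also a root. Extend the $5$-adic valuation to $\mathbb Q(\zeta)$. All coefficients are integral at $5$ and $b_6$ is a unit, so both $\zeta$ and $\zeta^{-1}$ are integral. Modulo $5$ we have $b_1\equiv b_3\equiv b_4\equiv0$, $b_5\equiv2$ and $b_6\equiv4$. In the residue field this forces $\zeta^{10}=2=\zeta^{-10}$. Hence $4=1$ in characteristic $5$, a contradiction.

It remains to find a zero of $\Sigma_3$. The identities above give $\log P_i(z)=c_iz-a_{i2}z^3/50+O(z^4)$ for the weighted stages. So we need a zero of
\[
S(\xi,\xi')=b_1+\sum_{i=3}^6b_ie^{\ii\varphi_i},\qquad\varphi_i=c_i\xi+a_{i2}\xi' .
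\]
The phases $\varphi_3,\varphi_4$ can be prescribed freely. Adding $2\pi(\frac9{52},-\frac3{13})$ to $(\xi,\xi')$ fixes them modulo $2\pi$ and adds $2\pi\cdot\frac{1519}{572}$ to $\varphi_6$. Adding $2\pi(0,1320)$ fixes $\varphi_3,\varphi_4,\varphi_6$ modulo $2\pi$ and adds $-2\pi\cdot\frac{25360\cdot440}{729}$ to $\varphi_5$. Both fractions are in lowest terms. Hence, for any complex numbers $z_i$ with $|z_i|=|b_i|$, there is a base point $(\xi,\xi')$ at which
\[
\sum_{i=3}^6\big|b_ie^{\ii\varphi_i}-z_i\big|\le\frac{\pi|b_5|}{729}+\frac{\pi|b_6|}{572}<0.0022 .
\]
Take $z_4=b_4$ and $z_6=-b_6$. Determine $z_3,z_5$ by $b_1+z_3+z_4+z_5+z_6=0$ and $\operatorname{Im}z_3>0$. To four decimals,
\[
z_3=-0.3857+0.2303\,\ii,\qquad z_5=-0.2255-0.2303\,\ii .
\]
Use the increments $t=(t_1,t_2)$ of $\varphi_4,\varphi_5$ from the base point as coordinates. To four decimals, the increments of $\varphi_3$ and $\varphi_6$ are $0.6174t_1-0.2182t_2$ and $0.3413t_1+0.8178t_2$. All four increments are at most $|t|$ in modulus, and $\frac12\sum_{i=3}^6|b_i|<0.78$. Taylor's formula gives
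\[
\big|S-\ii(Z_1t_1+Z_2t_2)\big|\le0.0022+0.78|t|^2,
\]
where $Z_1=0.3682+0.1422\,\ii$ and $Z_2=-0.2485-0.2806\,\ii$ to four decimals. As a real $2\times2$ matrix, $(Z_1,Z_2)$ has determinant of modulus greater than $0.067$ and Frobenius norm less than $0.55$. So $|Z_1t_1+Z_2t_2|\ge0.12|t|$. On the circle $|t|=0.08$ the linear term has modulus at least $0.0096$, while the error is less than $0.0072$. Thus $S$ has winding number $\pm1$ on this circle and vanishes inside it.
\end{proof}

\section{Summary}\label{sec:summary}

We have characterized the Runge--Kutta and linear multistep methods that are stable for the discovery of dynamics. The criterion is invertibility of the symbol in the convolution algebra of the stage group, and the root condition is its cyclic case. For stable methods the IMDE is an actual vector field, and the error analysis needs no analyticity. For all methods, the index determines how much smoothness of the network is needed to retain the classical order. In particular, with ReLU networks, replacing the classical Runge--Kutta method by England's method raises the guaranteed order from two to four at the same cost.

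The results concern the worst case among fields with small loss. They do not say which minimizer a training algorithm selects, and we report no training experiments. We have assumed exact data and a step that is small relative to the Lipschitz constants. One algebraic question also remains open. An infinite index implies stability for LMMs and for RK methods with independent stages, but we do not know whether it does so for every RK method.

\begin{thebibliography}{99}
\small
\bibitem{AL} A. Antonevich and A. Lebedev, \emph{Functional Differential Equations I: $C^*$-Theory}, Longman, 1994.
\bibitem{BS} P. Bogacki and L. F. Shampine, A 3(2) pair of Runge--Kutta formulas, \emph{Appl. Math. Lett.} 2 (1989).
\bibitem{Butcher72} J. C. Butcher, An algebraic theory of integration methods, \emph{Math. Comp.} 26 (1972).
\bibitem{ButcherBook} J. C. Butcher, \emph{Numerical Methods for Ordinary Differential Equations}, 3rd ed., Wiley, 2016.
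\bibitem{CHV} P. Chartier, E. Hairer and G. Vilmart, Numerical integrators based on modified differential equations, \emph{Math. Comp.} 76 (2007).
\bibitem{Chen} R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, Neural ordinary differential equations, \emph{NeurIPS}, 2018.
\bibitem{DS} C. Deninger and K. Schmidt, Expansive algebraic actions of discrete residually finite amenable groups and their entropy, \emph{Ergodic Theory Dynam. Systems} 27 (2007).
\bibitem{DP} J. R. Dormand and P. J. Prince, A family of embedded Runge--Kutta formulae, \emph{J. Comput. Appl. Math.} 6 (1980).
\bibitem{DGYZ} Q. Du, Y. Gu, H. Yang and C. Zhou, The discovery of dynamics via linear multistep methods and deep learning: error estimation, \emph{SIAM J. Numer. Anal.} 60 (2022).
\bibitem{England} R. England, Error estimates for Runge--Kutta type solutions to systems of ordinary differential equations, \emph{Comput. J.} 12 (1969).
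\bibitem{GRK} R. Gonz\'alez-Garc\'ia, R. Rico-Mart\'inez and I. G. Kevrekidis, Identification of distributed parameter systems: a neural net based approach, \emph{Comput. Chem. Eng.} 22 (1998).
\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.
\bibitem{HW} E. Hairer and G. Wanner, On the Butcher group and general multi-value methods, \emph{Computing} 13 (1974).
\bibitem{He} J. He, L. Li, J. Xu and C. Zheng, ReLU deep neural networks and linear finite elements, \emph{J. Comput. Math.} 38 (2020).
\bibitem{Kaplansky} I. Kaplansky, \emph{Fields and Rings}, University of Chicago Press, 1969.
\bibitem{KD} R. T. Keller and Q. Du, Discovery of dynamics using linear multistep methods, \emph{SIAM J. Numer. Anal.} 59 (2021).
\bibitem{LG} Y. Liu and Y. Gu, Kernel localization and whole-trajectory generalization for linear multistep methods in deep learning-based discovery of dynamical systems, arXiv:2608.08435.
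\bibitem{LT} B.-Z. Lu and R. Tsai, Artifacts of numerical integration in learning dynamical systems, arXiv:2507.14491.
\bibitem{Montgomery} M. S. Montgomery, Left and right inverses in group algebras, \emph{Bull. Amer. Math. Soc.} 75 (1969).
\bibitem{Raissi} M. Raissi, P. Perdikaris and G. E. Karniadakis, Multistep neural networks for data-driven discovery of nonlinear dynamical systems, arXiv:1801.01236.
\bibitem{ZBZTK} A. Zhu, T. Bertalan, B. Zhu, Y. Tang and I. G. Kevrekidis, Implementation and (inverse modified) error analysis for implicitly-templated ODE-nets, arXiv:2303.17824.
\bibitem{ZJZT} A. Zhu, P. Jin, B. Zhu and Y. Tang, On numerical integration in neural ordinary differential equations, \emph{ICML}, 2022; arXiv:2206.07335.
\bibitem{ZWT} A. Zhu, S. Wu and Y. Tang, Error analysis based on inverse modified differential equations for discovery of dynamics using linear multistep methods and deep learning, arXiv:2209.12123.
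\end{thebibliography}

\end{document}
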